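# Cached Rejection Sampling Is Instance-Optimal for Policy Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoding-time composition samples from a weighted product of language-model policies, normalized over complete responses. Normalizing token by token is biased, and the proposed corrections range from Metropolis–Hastings to sequential Monte Carlo and tree search. We determine the optimal cost among all adaptive decoders, on every instance. Our main result shows that rejection sampling with early termination and a prefix cache evaluates each prefix with the smallest probability that any exact decoder can achieve. This gives a closed formula for the minimum expected number of model evaluations. Allowing error saves only a constant factor, which we identify exactly for every $f$-divergence. For example, a decoder that guarantees total variation error $0.01$ needs more than 85% as many evaluations, on every instance. The same results hold for constrained decoding and power sampling. We also construct an exact decoder that uses arbitrary trusted upper bounds on continuation mass, and we characterize the achievable overhead by a Kraft-type inequality.

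## 1 Introduction

A language model that must serve several objectives can be assembled at inference time from policies trained for one objective each (Shi et al., 2024). For a fixed prompt, the distribution to be sampled is

$$
p(y)=\frac1Z\prod_{i=1}^m\pi_i(y)^{w_i},\qquad w_i>0,\quad\sum_iw_i=1. \tag{1}
$$

If the policies optimize KL-regularized rewards with a common reference and coefficient, then $p$ optimizes the weighted reward. Multiplying next-token probabilities and renormalizing does not sample from $p$, because it disregards how much the policies will disagree later.

Kurennoy et al. (2026) proved that independence Metropolis–Hastings (MH) corrects this bias at least as well as importance resampling with the same number of rollouts. Shin et al. (2026) obtained the same ordering for general importance weights. The optimality results of both papers concern rules that return one of several independent, complete rollouts.

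A decoder has many other options. It can abandon a rollout, share prefixes, resample, backtrack, look ahead, or consult a learned value function. The underlying question is therefore broader. For given policies, how many model evaluations does it take to sample from $p$, and which decoder attains that number?

Let $g(h)=\prod_i\pi_i(h)^{w_i}$ be the product mass of a prefix $h$, and let $F(h)$ be the total product mass of its completions. We show that *on every instance, the minimum expected number of evaluations of an exact decoder is*

$$
Q=\sum_{h}\frac{g(h)}{g(h)+Z-F(h)}, \tag{2}
$$

*and one parameter-free decoder attains this minimum on all instances at once.* The decoder is a known form of adaptive rejection sampling, which we call cached rejection. Our contributions are the following.

1. We prove that **cached rejection dominates every exact decoder at every prefix**, including decoders designed for the instance at hand (Theorem 1).

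2. We determine the **largest possible saving from approximation**. For each $f$-divergence and tolerance there is an explicit constant $c$ such that every decoder with that guarantee costs at least $cQ$ on every instance. The constant is best possible and does not depend on the policies, vocabulary, or response length (Theorem 2).

3. We characterize **decoding with trusted value bounds**. Upper bounds on $F$ alone suffice for exact sampling, even if they are inconsistent from one token to the next. The overhead is nearly linear in the inconsistency accumulated along a prefix, and the condition that we impose on it is necessary (Theorems 3 and 4).

## 2 Decoding with prefix queries

Fix a finite vocabulary $\mathcal V$ with $|\mathcal V|\ge2$ and a length $T$. A *response* is a string of length $T$, a *prefix* is a shorter string, and a *node* is either. Responses that end early are padded. We write $a\preceq h$ if $h$ extends or equals $a$, and $a\prec h$ if the extension is strict. The subtree of $h$ includes $h$.

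An *instance* attaches a *record* to each prefix. In policy composition, the record consists of the $m$ next-token distributions. The records at the strict ancestors of a node $h$ determine a mass $g(h)\ge0$, with

$$
g(\varnothing)=1,\qquad \sum_{v\in\mathcal V}g(hv)\le g(h). \tag{3}
$$

For the target (1), this is Hölder's inequality. Summing over responses $y$, put

$$
F(h)=\sum_{y\succeq h}g(y),\qquad Z=F(\varnothing),\qquad p(y)=g(y)/Z.
$$

We assume $Z>0$. By (3), $F\le g$. For a set $A$ of nodes, $g(A)$ and $F(A)$ denote sums over $A$.

**Decoders.** A decoder is a randomized algorithm that adaptively queries prefixes, receives their records, and returns a response. Its cost $N$ is the number of distinct prefixes queried, and $N_t$ counts those of length $t$. Other computation is unrestricted. As in a transformer with a key–value cache, a prefix can be queried only after its parent. All prefixes of the returned response must also be queried. Appendix B.1 removes both conventions.

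**Families of instances.** A decoder's guarantee refers to a family of possible inputs. We call a family *closed* if, for each of its instances and each prefix $h$, it contains an instance that has the same records outside the subtree of $h$ and satisfies $F(h)=g(h)$. In other words, further loss of mass in an unexplored subtree cannot be taken for granted. The following families are closed.

- *Policy composition.* Make all policies equal to $\pi_1$ in the subtree. This preserves a common support, padding rules, and any upper bound on the per-token distance between the policies.
- *Constrained decoding*, where $g(h)=\pi(h)$ if $h$ has a valid completion and $g(h)=0$ otherwise. If $g(h)>0$, lift the constraint in the subtree.
- *Powers and products of experts*, where $g=\prod_i\pi_i^{\alpha_i}$ with $\alpha_i>0$ and $\sum_i\alpha_i\ge1$. Make all policies follow one path in the subtree. This includes the power sampling of Karan and Du (2025).

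**Algorithm 1 (Cached rejection).**

1. Set $h\gets\varnothing$.
2. While $h$ is not a complete response:
   - Query $h$, unless its record is already cached.
   - Move to the child $hv$ with probability $g(hv)/g(h)$. With the remaining probability, set $h\gets\varnothing$.
3. Return $h$.

For composition, this is local product decoding in which each step survives with probability equal to its local normalizer. Attempts that fail inside the cache can be skipped by restarting at an unqueried child of a cached prefix, drawn in proportion to $g$. This changes neither the law of the queries nor that of the output.

A set of prefixes is an *antichain* if none of them extends another.

**Lemma 1 (Query probabilities).** *Cached rejection returns an exact sample from $p$. For every antichain $A$, the probability that it queries no element of $A$ is*

$$
\operatorname{miss}(A)=\frac{Z-F(A)}{Z-F(A)+g(A)}. \tag{4}
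$$

*In particular, its expected cost is the sum $Q$ in (2), taken over all prefixes.*

*Proof.* See Appendix A.1. ∎

We write $Q_t$ for the part of (2) with $|h|=t$. It satisfies $Q_t\ge1$.

**Example 1.** In the two-token example of Kurennoy et al. (2026), the first tokens have masses $3/8$ and $5/8$, and each of the four responses has mass $3/16$. Hence $Z=3/4$ and $Q=1+\frac12+\frac58=2.125$. The biased local decoder costs $2$. MH with two candidates is still biased and costs $79/32\approx2.47$, even when the candidates share a cache.

## 3 Theoretical analysis of cached rejection

### 3.1 Dominance over every exact decoder at every prefix

**Theorem 1 (Prefixwise dominance).** *Let $D$ be a decoder that samples exactly on every instance of a closed family. For every instance of the family and every set $A$ of prefixes,*

$$
\Pr\{D\text{ queries an element of }A\}\ \ge\ \Pr\{\text{cached rejection queries an element of }A\}.
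$$

*Consequently, $Q$ is the minimum expected cost, and cached rejection remains optimal under any nonnegative prices on the prefixes.*

*The same dominance holds for drawing several independent samples with a shared cache. In the composition family, these samples may use different weight vectors.*

*Proof idea.* A run that avoids $A$ cannot tell whether the policies agree perfectly below $A$. If they did, the target would put mass $1-\operatorname{miss}(A)$ there. Exactness forces the decoder to enter $A$ at least that often, and cached rejection enters it exactly that often. Appendix A.1 gives the details. ∎

The competing decoder may contain a complete description of the instance on which it is evaluated. Thus a learned value function or draft model cannot reduce the number of evaluated prefixes, even when it happens to be perfect, unless the decoder's correctness is allowed to depend on it.

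### 3.2 The largest possible saving from approximation

Theorem 1 could be an artifact of exactness. An approximate decoder is free to ignore any one prefix of small mass, and such prefixes can account for nearly all of $Q$. We show that it cannot ignore many of them together.

Let $f$ be convex on $(0,\infty)$ with $f(1)=0$. Let $D_f(\nu\|p)=\sum_yp(y)f(\nu(y)/p(y))$, extended to zero probabilities by lower semicontinuity. Write $d_f(a\|b)$ for the divergence between Bernoulli laws with means $a$ and $b$. For a tolerance $\varepsilon\ge0$, define

$$
\phi(b)=\max\{a\in[0,1]:d_f(a\|b)\le\varepsilon\},\qquad
c_f(\varepsilon)=\sup_{x>0}\ \frac1x\log\frac1{\phi\big(1/(1+x)\big)}. \tag{5}
$$

**Theorem 2 (Sharp bound for approximate decoders).** *Suppose that a decoder's output law $\nu$ satisfies $D_f(\nu\|p)\le\varepsilon$ on every instance of a closed family. Then, on every instance of the family,*

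$$
\mathbb E N_t\ge c_f(\varepsilon)\,Q_t\quad\text{for all }0\le t<T,\qquad\text{and hence}\qquad \mathbb EN\ge c_f(\varepsilon)\,Q .
$$

*For every $f$ and $\varepsilon$, the constant in the last inequality is best possible, already for two equally weighted policies with $T=2$.*

*Proof idea.* We make the policies agree below a random subset of the prefixes of length $t$. The accuracy guarantee then compares the Laplace transform of $N_t$ with that of the corresponding count for cached rejection. The latter count turns out to be less variable than an exponential variable with the same mean, on every instance. This eliminates the instance from the bound. The full proof is in Appendices A.2 and A.3. ∎

For total variation with $\varepsilon<1$,

$$
c_{\rm TV}(\varepsilon)\ge(1-\sqrt\varepsilon)^2,\qquad c_{\rm TV}(0.01)>0.85,\qquad c_{\rm TV}(0.1)>0.53. \tag{6}
$$

Accepting 10% error therefore never halves the cost. The gap in the regularized alignment objective is proportional to $\mathrm{KL}(\nu\|p)$, for which

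$$
c_{\rm KL}(\varepsilon)\ge\frac{e^{-\varepsilon-2}}{\varepsilon+2}. \tag{7}
$$

So any fixed tolerance in that objective also saves at most a constant factor.

The proof uses accuracy only on perturbations of the given instance. For composition, at depth $t$ and parameter $x$ in (5), these perturbations change each policy's response law by at most $x/Q_t$ in expected total variation.

### 3.3 Optimal cost and response length

Formula (2) can be evaluated sharply. The last part of the next result concerns repeated modules, in which a response consists of blocks of a fixed length and $g$ multiplies across blocks.

**Proposition 1 (Size and tails of the optimal cost).**

*(a) On every instance,*
$$
\tfrac12\sum_h\min\{1,g(h)/Z\}\ \le\ Q\ \le\ \sum_h\min\{1,g(h)/Z\}\ \le\ T/Z .
$$

*(b) For cached rejection, $\Pr\{N\ge xQ\}\le xe^{1-x}$ for all $x\ge1$.*

*(c) Fix a module whose responses of positive mass have masses $g_1,\dots,g_k$, with $k\ge2$ and $\sum_jg_j<1$. Let $\theta\in(0,1)$ solve $\sum_jg_j^\theta=1$. For $n$ repetitions of the module, $Q=\Theta(Z^{-\theta})$, with constants independent of $n$.*

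*Proof.* See Appendix A.4. ∎

For $n$ repetitions of Example 1, $\theta=\log4/\log(16/3)$. The optimal cost grows by a factor of about $1.269$ per module, compared with $4/3$ for plain rejection.

On this particular instance, MH becomes accurate at a budget that grows by only about $1.033$ per module (Kurennoy et al., 2026, Theorem 3). By Theorem 2, no diagnostic or stopping rule that guarantees accuracy on a closed family can let it stop there.

### 3.4 Trusted value bounds

To reduce the cost further, a decoder must rely on prior knowledge that some continuations lose mass. We model such knowledge by a bound $U\ge0$ on the nodes. The record of $h$ now includes $U(hv)$ for all $v$, and the root record also includes $U(\varnothing)$. The instance is *admissible* if $U\ge F$ at every node. An approximate value function multiplied by a sufficient safety factor gives such a bound.

Rejection sampling needs the consistency condition $\sum_vU(hv)\le U(h)$, which an estimated value function need not satisfy. We measure its failure by

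$$
\iota(h)=\Big(1-\frac{U(h)}{\sum_vU(hv)}\Big)_+,\qquad \beta(h)=\sum_{a\prec h}\iota(a)\le|h|,
$$

with $\iota(h)=0$ if the denominator vanishes. We call $U$ *normalized* if it is nonincreasing along paths and $2F\le U\le2g$. Every admissible bound yields a normalized one, namely $2\min\{g(h),\min_{a\preceq h}U(a)\}$.

**Theorem 3 (Exact decoding from upper bounds).**

*(a) Let $\psi:[0,T]\to[1,\infty)$ be nondecreasing, with*
$$
\int_0^T\frac{dx}{\psi(x)}\le1. \tag{8}
$$
*There is a decoder that, on every admissible instance, samples exactly and satisfies*
$$
\Pr\{h\text{ is queried}\}\le C\,\psi(\beta(h))\,\frac{U(h)}Z\qquad\text{for every prefix }h, \tag{9}
$$
*where $C$ is a universal constant.*

*(b) Suppose that a decoder is exact on all admissible compositions of $m\ge2$ policies. On every such instance with normalized $U$, it queries each prefix $h$ with probability at least $\frac13\min\{1,U(h)/Z\}$.*

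*Proof.* See Appendix A.5. ∎

Two choices of $\psi$ are useful.

- The function $\psi(x)=(e+x)\log^2(e+x)$ satisfies (8) for every $T$. For normalized bounds, the resulting decoder is optimal at each prefix up to a factor nearly linear in $1+\beta(h)$. It needs no advance knowledge of the inconsistency.
- The constant $\psi\equiv T$ gives expected cost $O(\kappa T^2)$ whenever $\sum_hU(h)\le\kappa TZ$. Thus $U$ needs to be tight only on average.

In the repeated example, it suffices to trust that each module not yet begun loses a factor $3/4$. This gives $F\le U\le\frac53F$, and the cost falls from exponential to $O(n^2)$.

Condition (8) resembles Kraft's inequality for code lengths. The next result shows that it is also necessary, even for approximate decoders.

**Theorem 4 (Necessity of the Kraft condition).** *For every $T\ge2$ and $\kappa\ge6$, there are a vocabulary and a distribution over two-policy compositions with $F\le U\le\kappa F$ that have the following property. If a decoder has total variation error at most $1/100$ on all compositions with $F\le U\le\kappa F$, then under this distribution*

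$$
\sum_{t=1}^{T-1}\frac{\kappa}{\mathbb EN_t}\le C',
$$

*where $C'$ is a universal constant.*

*Proof.* See Appendix A.6. ∎

If such a decoder satisfies (9) for some nondecreasing $\psi$, then $\mathbb EN_t\le C\kappa\psi(t)$ on these instances. Hence $\sum_{t=1}^{T-1}1/\psi(t)\le CC'$. For example, overhead of order $\beta\log^2\beta$ is achievable uniformly in $T$, whereas overhead of order $\beta\log\beta$ is not.

### 3.5 Scope and practical implications

Theorems 1 and 2 concern decoders whose guarantees hold throughout a closed family. As Section 3.3 shows, a method without such a guarantee can be accurate on a particular instance at much lower cost. We have not optimized $C$ and $C'$, Theorem 4 uses a large vocabulary, and we report no experiments.

Our cost counts evaluations rather than latency, but batching loses little. One can run attempts in batches of sizes $1,2,4,\dots$ and return the first success. On average this uses at most $1+\log_2(1/Z)$ batches and $2/Z$ attempts. By Wald's identity, each prefix is then queried with probability at most $2g(h)/Z$. Proposition 1(a) bounds the expected cost by $4Q$.

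## 4 Related work

**Correcting local decoding.** Kurennoy et al. (2026) and Shin et al. (2026) analyze selection among independent rollouts, a problem also studied by Block and Polyanskiy (2023). Goc and Flamich (2024) bound the running time of exact samplers that select from an independent stream. Chan et al. (2026) apply sequential Monte Carlo (SMC) to ensembles, and Zhu and Lu (2026) prove worst-case exponential lower bounds for reward-guided sampling. Theorems 1 and 2 allow arbitrary adaptivity and apply to each instance separately.

**Adaptive rejection.** Algorithm 1 is not new in substance. It belongs to the line of work of Mansinghka et al. (2009), Dymetman et al. (2012), Maddison et al. (2014), and Kuck et al. (2019). For hard constraints it is essentially the CARS algorithm of Parys et al. (2026), who prove exactness and monotone acceptance rates. Theorem 1 shows that CARS, with each attempt stopped at its first invalid token, minimizes the number of distinct prefixes evaluated.

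To our knowledge, the optimality results here are new. Their closest precedent is the theorem of Dechter and Pearl (1985) on A\* search with consistent heuristics. We borrow their idea of changing an instance below an unexpanded node.

**Sampling with imperfect value functions.** Sinclair and Jerrum (1989) sample from approximate counts by a random walk on the tree, which Hayes and Sinclair (2010) lift to a nonreversible walk. Rohatgi et al. (2025) and Golowich et al. (2026a) develop backtracking and SMC guarantees for language models. Their high-accuracy results assume two-sided error bounds and produce approximate samples. Golowich et al. (2026b) prove that nearly quadratic total cost is necessary in the worst case.

Theorem 3 uses one-sided bounds and samples exactly, and Theorem 4 identifies how the work must be distributed over depths. Our construction combines a walk of the Hayes–Sinclair type with the perfect simulation method of Lee et al. (2014).

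## 5 Conclusion

Sampling from a composition of policies has an explicit optimal cost on every instance, and cached rejection attains it. Permitting error changes this cost by at most a constant factor, which is determined by the divergence and the tolerance. Larger savings require trusted information about unexplored continuations. When that information consists of upper bounds, a Kraft-type inequality describes the overhead caused by their inconsistency. Instance-wise guarantees under other kinds of prior knowledge, such as a parametric model class, remain open.

## A Proofs of the main results

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* An *attempt* is a descent from the root that ends in a restart or a response. Attempts are independent and identically distributed, since the cache affects only the cost. An attempt reaches a node $h$ with probability $g(h)$, because the transition probabilities telescope. It therefore succeeds with probability $Z$, and the first success has law $g/Z=p$.

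Let $A$ be an antichain. An attempt reaches $A$ with probability $g(A)$, and it succeeds without reaching $A$ with probability $Z-F(A)$. These events are disjoint, and $A$ is never queried exactly when the second occurs before the first. This gives (4). Taking $A=\{h\}$ and summing the complementary probabilities gives (2). ∎

The next lemma is shared by the proofs of Theorems 1 and 2.

**Lemma 2 (Unexplored subtrees).** *Let $I$ belong to a closed family, let $A$ be an antichain, and let $B$ be the set of responses with no prefix in $A$. The family contains an instance $I^A$ whose target satisfies $p^A(B)=\operatorname{miss}(A)$. For every decoder, with output law $\nu^A$ on $I^A$,*

$$
\Pr\nolimits_I\{\text{no element of }A\text{ is queried}\}\le\nu^A(B).
$$

*Proof.* Apply the closure property successively at the elements of $A$, whose subtrees are disjoint. This leaves $g$ unchanged on $A$ and on $B$. In the resulting instance, $B$ has mass $Z-F(A)$ and its complement has mass $g(A)$. Hence $p^A(B)=\operatorname{miss}(A)$.

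Run the decoder on $I$ and $I^A$ with the same randomness. If it queries no element of $A$ on $I$, then it queries nothing in their subtrees. The two runs then receive the same records and return the same response. That response lies in $B$, since all of its prefixes were queried. ∎

*Proof of Theorem 1.* A decoder queries an element of $A$ exactly when it queries a minimal element of $A$. We may therefore assume that $A$ is an antichain. Exactness gives $\nu^A=p^A$, so Lemma 2 shows that $D$ avoids $A$ with probability at most $\operatorname{miss}(A)$. By Lemma 1, this is the corresponding probability for cached rejection. Applying the result to singletons and summing with nonnegative prices proves the cost statements.

For several samples, run Algorithm 1 repeatedly with fresh randomness and one cache. It avoids $A$ with probability equal to the product of the individual values (4). If $D$ avoids $A$, then all of its outputs on $I^A$ lie in $B$, an event whose probability is the same product. Making the policies agree below $A$ gives $F=g$ on $A$ for all weight vectors at once, so the weights may differ between samples. ∎

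### A.2 Comparison with an exponential variable

**Lemma 3 (Exponential comparison).** *Let $N_t^*$ be the number of prefixes of length $t$ queried by cached rejection. For every real $\lambda<1/Q_t$,*

$$
\mathbb E\,e^{\lambda N_t^*}\le\frac1{1-\lambda Q_t}.
$$

*Proof.* **Step 1: Pass to continuous time.** We use the Poisson view of rejection sampling (Maddison, 2016) and run attempts at the points of a Poisson process of rate $1/Z$. For $|h|=t$, the attempts that reach $h$ and succeed have rate $p_h=F(h)/Z$. Those that reach $h$ and later fail have rate $d_h=(g(h)-F(h))/Z$. All these processes are independent, and $\sum_hp_h=1$.

The first success occurs at a time $\tau\sim\mathrm{Exp}(1)$. It passes through a prefix $H$ with law $(p_h)$, independent of $\tau$. Thus

$$
N_t^*=1+\sum_{h\ne H}\xi_h ,
$$

where $\xi_h$ indicates a failed attempt through $h$ before $\tau$. Given $\tau$ and $H$, the $\xi_h$ are independent with means $a_h=1-e^{-d_h\tau}$. Put

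$$
\mu(u)=\sum_h(1-p_h)(1-e^{-d_hu}),\qquad k=\mathbb E\,\mu(\tau)=Q_t-1 .
$$

**Step 2: Average over the successful prefix.** Let $r=e^\lambda-1$ and $c_h=1+ra_h>0$. The numbers $x_h=p_h(1/c_h-1)$ exceed $-1$ and are all nonnegative or all nonpositive. Hence $1+\sum_hx_h\le\prod_h(1+x_h)$, and

$$
\mathbb E\big[e^{\lambda(N_t^*-1)}\mid\tau\big]
=\Big(1+\sum_hx_h\Big)\prod_hc_h
\le\prod_h\big(1+r(1-p_h)a_h\big)\le e^{r\mu(\tau)} .
$$

**Step 3: Average over time.** We apply a classical single-crossing argument (Barlow and Proschan, 1975). The function $\mu$ is bounded, concave, and nondecreasing, with $\mu(0)=0$. So there is $u_0\ge0$ with $\mu(u)\ge ku$ for $u\le u_0$ and $\mu(u)\le ku$ for $u\ge u_0$. For the convex function $\chi(s)=e^{rs}$, it follows that

$$
\chi(ku)-\chi(\mu(u))\ge\chi'(\mu(u))\big(ku-\mu(u)\big)\ge\chi'(\mu(u_0))\big(ku-\mu(u)\big).
$$

The last expression has mean zero at $u=\tau$. Therefore $\mathbb Ee^{r\mu(\tau)}\le\mathbb Ee^{rk\tau}$. Since $1-e^{-\lambda}\le\lambda$,

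$$
1-rk=e^\lambda\big(1-(1-e^{-\lambda})Q_t\big)\ge e^\lambda(1-\lambda Q_t)>0 .
$$

We conclude that $\mathbb Ee^{\lambda N_t^*}\le e^\lambda/(1-rk)\le1/(1-\lambda Q_t)$. ∎

### A.3 Proof of Theorem 2

The set $\{(a,b):d_f(a\|b)\le\varepsilon\}$ is closed and convex and contains the diagonal. Hence $\phi$ is concave, with $b\le\phi(b)\le1=\phi(1)$, and is therefore nondecreasing. Also, $d_f(a\|b)\le\varepsilon$ whenever $b\le a\le\phi(b)$. By data processing, $D_f(\nu\|p)\le\varepsilon$ implies $\nu(B)\le\phi(p(B))$ for every event $B$.

Write $c=c_f(\varepsilon)$ and $\ell(x)=-\log\phi(1/(1+x))$, so that

$$
0\le\ell(x)\le\min\{cx,\log(1+x)\}. \tag{10}
$$

**The lower bound.** Fix an instance, a depth $t$, and $x>0$. Put $\lambda=x/Q_t$. Form a random set $A$ by including each prefix of length $t$ independently with probability $1-e^{-\lambda}$. A fixed set of $j$ such prefixes is disjoint from $A$ with probability $e^{-\lambda j}$.

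For each value of $A$, Lemma 2 shows that the decoder avoids $A$ with probability at most $\phi(\operatorname{miss}(A))$. Average over $A$, and use concavity, Lemma 1, and Lemma 3 in turn:

$$
\mathbb Ee^{-\lambda N_t}\le\mathbb E_A\,\phi(\operatorname{miss}(A))
\le\phi\big(\mathbb E_A\operatorname{miss}(A)\big)
=\phi\big(\mathbb Ee^{-\lambda N_t^*}\big)
\le\phi\Big(\frac1{1+x}\Big). \tag{11}
$$

Jensen's inequality gives $\lambda\,\mathbb EN_t\ge\ell(x)$, that is, $\mathbb EN_t\ge Q_t\,\ell(x)/x$. Taking the supremum over $x$ proves the bound.

**Sharpness.** Let $|\mathcal V|=n$ be even, and fix signs $\sigma_v=\pm1$ with sum zero. For $z\in(0,1]$, the equally weighted policies

$$
\pi_\pm(v\mid h)=\frac{1\pm\sigma_v\sqrt{1-z^2}}n \tag{12}
$$

give $g(hv)=g(h)z/n$ for every $v$. Take $T=2$. Let $I_0$ use $z=1$ at the root and $z=\zeta<1$ after every first token. Then

$$
Q=1+\frac1{\zeta+(1-\zeta)/n}.
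$$

Define $K_\zeta=\sup_{x>0}\ell(x)/\log(1+\zeta x)$. We bound it using (10). For $x\le\zeta^{-1/2}$ we use $\ell(x)\le cx$, and for larger $x$ we use $\ell(x)\le\log(1+\zeta x)+\log(1/\zeta)$. This gives

$$
\zeta K_\zeta\le\max\Big\{\frac{c\sqrt\zeta}{\log(1+\sqrt\zeta)},\ \zeta+\frac{\zeta\log(1/\zeta)}{\log(1+\sqrt\zeta)}\Big\}\longrightarrow c\qquad(\zeta\to0). \tag{13}
$$

Set $K=1+\lfloor K_\zeta\rfloor$ and consider the following decoder. If the root record differs from that of $I_0$, it runs Algorithm 1. Otherwise it queries $K$ independent uniform first tokens. If all their records agree with $I_0$, it stops early and returns the first of them followed by a uniform token. If not, it queries every prefix and uses the fallback law specified below.

Consider any instance with the same root record as $I_0$. Let $s$ be the fraction of first tokens whose records differ from $I_0$. If $s=0$, the output is exact. If $s=1$, take $p$ as the fallback law.

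Suppose now that $0<s<1$, and let $B$ be the set of responses whose first token has an unchanged record. The decoder stops early with probability $a=(1-s)^K$, and its output then has law $p(\cdot\mid B)$. Put $x=s/((1-s)\zeta)$. Since $F\le g$,

$$
b:=p(B)\ge\frac{(1-s)\zeta}{(1-s)\zeta+s}=\frac1{1+x},\qquad
a=(1+\zeta x)^{-K}\le e^{-\ell(x)}\le\phi(b).
$$

If $a\le b$, the fallback law $(p-a\,p(\cdot\mid B))/(1-a)$ makes the output exact. If $a>b$, the fallback law $p(\cdot\mid B^c)$ gives divergence $d_f(a\|b)\le\varepsilon$.

The decoder thus meets the guarantee on every instance, and its cost on $I_0$ is at most $2+K_\zeta$. Let $n\to\infty$ and then $\zeta\to0$. By (13), the limit superior of $\mathbb EN/Q$ is at most $c$. ∎

**Explicit constants.** For total variation, $\phi(b)=\min\{1,b+\varepsilon\}$. The inequality $-\log u\ge1-u$ gives $\ell(x)/x\ge1/(1+x)-\varepsilon/x$. This equals $(1-\sqrt\varepsilon)^2$ at $x=\sqrt\varepsilon/(1-\sqrt\varepsilon)$, with $x\to0$ if $\varepsilon=0$. The numerical bounds in (6) follow by evaluating (5) at $x=0.16$ and $x=0.6$.

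For KL, we have $d_f(a\|b)\ge a\log(1/b)-\log2$. At $1+x=e^{\varepsilon+2}$, this gives $\phi(1/(1+x))\le1-1/(\varepsilon+2)$, which proves (7).

### A.4 Proof of Proposition 1

**(a)** Since $0\le F(h)\le\min\{g(h),Z\}$, each term of (2) lies between $g(h)/(g(h)+Z)$ and $\min\{1,g(h)/Z\}$. The former is at least half the latter. By (3), the masses at each depth sum to at most $1$.

**(b)** Write $N^*=\sum_t(Q_t/Q)(QN_t^*/Q_t)$. Convexity of the exponential and Lemma 3 give $\mathbb Ee^{\lambda N^*}\le1/(1-\lambda Q)$ for $\lambda<1/Q$. Apply Markov's inequality with $\lambda Q=1-1/x$.

**(c)** Consider the $k$-ary tree of positive-mass nodes at module boundaries. Let $A$ consist of its nodes at which $g$ is first at most $Z$. The root has mass $1>Z$ and every response has mass at most $Z$, so every root-to-leaf path meets $A$ exactly once, below the root.

On this tree, $g^\theta$ gives the prefix probabilities of a product law. Hence $\sum_{a\in A}g(a)^\theta=1$. Since $Z\min_jg_j<g(a)\le Z$ on $A$, we obtain $|A|=\Theta(Z^{-\theta})$.

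There are $(|A|-1)/(k-1)$ boundary nodes strictly above $A$, and each contributes $1$ to the sum in part (a). The boundary nodes at or below $A$ contribute at most $|A|/(1-\sum_jg_j)$. Every other positive-mass prefix has at most the mass of the preceding boundary node, and each boundary node precedes a bounded number of them. The sum is therefore $\Theta(|A|)$. ∎

### A.5 Proof of Theorem 3

We use the following Bernoulli factory.

**Fact (Huber, 2016).** *Let $L>1$ and $\eta\in(0,1)$. There is an algorithm that, given independent flips of a coin with unknown heads probability $u\le(1-\eta)/L$, produces one flip with heads probability $Lu$. It uses at most $9.5L/\eta$ flips in expectation.*

*Proof of part (a).* Nodes with $U=0$ carry no target mass, and we delete them together with their subtrees. Put

$$
\widetilde U(h)=\psi(\beta(h))U(h)\ge F(h),\qquad W(h)=\sum_v\widetilde U(hv),\qquad S=\widetilde U(\varnothing)+Z .
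$$

**Step 1: Build a Markov chain.** Define a recursive procedure $\mathrm{Explore}(h)$.

- If $h$ is a response, emit it with probability $g(h)/\widetilde U(h)$, and return.
- Otherwise query $h$. With probability $\min\{1,W(h)/\widetilde U(h)\}$, enter the loop below. With the remaining probability, return.
- In the loop, draw $v$ with probability $\widetilde U(hv)/W(h)$ and call $\mathrm{Explore}(hv)$. Then repeat with probability $(1-\widetilde U(h)/W(h))_+$, and otherwise return.

A call at $h$ makes $W(h)/\widetilde U(h)$ child calls on average. By induction, a call at $a$ leads on average to $\widetilde U(h)/\widetilde U(a)$ calls at each $h\succeq a$. It also leads on average to $g(y)/\widetilde U(a)$ emissions of each response $y\succeq a$.

Now alternate forever between emitting a marker $o$ and calling $\mathrm{Explore}(\varnothing)$. After a response $y$ is emitted, the pending calls are those at its ancestors, and each will next toss a fresh repeat coin. The emitted symbols therefore form an irreducible finite Markov chain. A transition from $y$ can be simulated by resuming these pending calls.

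A cycle from $o$ back to $o$ has mean length $S/\widetilde U(\varnothing)$. By the cycle formula, the stationary law is

$$
\omega(o)=\frac{\widetilde U(\varnothing)}S\ge\frac12,\qquad\omega(y)=\frac{g(y)}S .
$$

The same formula shows that a transition started from $\omega$ makes $\widetilde U(h)/S$ new calls at $h$ on average.

**Step 2: Bound the time to reach the marker.** Let $\tau$ be the hitting time of $o$, and start at a response $y$. Each strict ancestor $a$ makes $(W(a)/\widetilde U(a)-1)_+$ further child calls on average. Each such call emits $F(a)/W(a)$ responses on average. Thus

$$
\mathbb E_y\tau=1+\sum_{a\prec y}F(a)\Big(\frac1{\widetilde U(a)}-\frac1{W(a)}\Big)_+ .
$$

Put $x=\beta(a)$ and $x'=x+\iota(a)$, so that $W(a)=\psi(x')\sum_vU(av)$. We have $F(a)\le U(a)$ and $U(a)/\sum_vU(av)\ge1-\iota(a)$. The term of $a$ is therefore at most

$$
\frac1{\psi(x)}-\frac{1-\iota(a)}{\psi(x')}
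=\Big(\frac1{\psi(x)}-\frac1{\psi(x')}\Big)+\frac{x'-x}{\psi(x')} .
$$

Along the path, the first parts telescope to at most $1$. The second parts sum to at most $\int_0^Tdx/\psi(x)\le1$. Hence $\mathbb E_y\tau\le3$.

**Step 3: Obtain a uniform minorization.** Let $P$ be the kernel that makes $j\ge0$ transitions with probability $\frac14(\frac34)^j$. It preserves $\omega$ and makes $3$ transitions on average. By memorylessness, every state $s$ satisfies

$$
P(s,o)=\mathbb E_s\big[(3/4)^\tau\big]\,P(o,o)\le P(o,o).
$$

Averaging over $s\sim\omega$ gives $P(o,o)\ge\omega(o)\ge1/2$. Jensen's inequality and Step 2 then give $P(s,o)\ge\frac12(\frac34)^3>\frac15$ for every $s$.

**Step 4: Sample exactly.** This step follows Lee et al. (2014). Define a kernel $R$ by $P(s,\cdot)=\frac1{10}\delta_o+\frac9{10}R(s,\cdot)$. Iterating the stationarity equation gives

$$
\omega=\sum_{j\ge0}\tfrac1{10}\big(\tfrac9{10}\big)^j\,\delta_oR^j .
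$$

We can thus sample $\omega$ by starting at $o$ and making a geometric number of $R$-steps. On average, $9\,\omega(s)$ of these steps start at $s$.

To make an $R$-step from $s$, let $u=1-P(s,o)\le4/5$. A draw from $P(s,\cdot)$ supplies a coin with heads probability $u$. The Bernoulli factory with $L=10/9$ and $\eta=1/9$ produces a coin with heads probability $10u/9$, using at most $95$ draws on average. On tails, move to $o$. On heads, make fresh draws from $P(s,\cdot)$ until the result differs from $o$, and move there. This has law $R(s,\cdot)$ and uses at most $95+10/9<97$ draws on average.

Finally, sample $\omega$ repeatedly until the result is a response. That response has law $p$, and $S/Z$ repetitions are needed on average. By Wald's identity and Step 1, the expected total number of calls at $h$ is at most

$$
\frac SZ\cdot9\cdot97\cdot3\cdot\frac{\widetilde U(h)}S=2619\,\frac{\widetilde U(h)}Z .
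$$

A prefix is queried only when it is called, so (9) follows. ∎

*Proof of part (b).* The claim is trivial at the root and when $U(h)=0$. Otherwise put $\zeta=U(h)/(2g(h))\in(0,1]$. Change the policies at $h$ so that $\sum_vg(hv)=\zeta g(h)$. This is possible by continuity, since identical distributions give the ratio $1$ and disjointly supported ones give $0$. Make the policies agree in the rest of the subtree.

The new continuation mass is $F'(h)=U(h)/2$. At strict descendants of $h$, replace the bound by $F'$. No record outside the subtree has changed. For $a\preceq h$,

$$
F'(a)\le F(a)+U(h)/2\le U(a),
$$

so the new instance is admissible. Its target gives the subtree of $h$ probability at least

$$
\frac{U(h)}{U(h)+2Z}\ge\frac13\min\{1,U(h)/Z\}.
$$

An exact decoder must query $h$ with at least this probability on the new instance. Its runs on the two instances coincide until it queries $h$, so the same holds on the original instance. ∎

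### A.6 Proof of Theorem 4

We hide a change in the mass of half of the tree, placing it mainly at the depths that the decoder examines least.

**Step 1: Define the instances.** Put $k=\kappa/3\ge2$. Use the policies (12) on a vocabulary of even size $n$, with a label $z(h)$ at each prefix. Divide the vocabulary into a left half and a right half. The root has label $1$.

Under $\mathbb P_0$, the other labels are independent. They equal $1$ with probability $\alpha=1/(k+1)$ and $1/k$ otherwise, so their mean is $\bar z=2\alpha$.

Let $\delta_1,\dots,\delta_{T-1}\ge0$ sum to $1$. The law $\mathbb P_\delta$ differs only at prefixes whose first token is in the left half. At depth $t$, such a prefix has label $1$ with probability $\alpha_t=(1+\delta_t)\alpha\le2/3$. Its mean label is $\bar z(1+\rho\delta_t)$, where $\rho=(k-1)/(2k)\in[\frac14,\frac12)$. Consequently,

$$
\tfrac54\le\prod_t(1+\rho\delta_t)\le e^{1/2}. \tag{14}
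$$

Under both laws, set $U(h)=2g(h)\bar z^{\,T-1-|h|}$ at prefixes and $U(y)=g(y)$ at responses. These bounds reveal nothing beyond the labels already queried.

**Step 2: Verify the bounds.** Let $\gamma=10^{-4}/T$. Call an instance *regular* for a given law if the following holds at every prefix of length at most $T-2$: on each half of its children, the average label is within a factor $1\pm\gamma$ of its expectation. By Hoeffding's inequality, regularity fails with probability at most $4n^Te^{-n\gamma^2\bar z^2}$. Choose $n$, independently of $\delta$, so that this is at most $10^{-4}n^{-T}$.

The ratio $F(h)/g(h)$ equals $z(h)$ times the average of $F/g$ over the children of $h$. On a regular instance, backward induction therefore gives, for $|h|=t\ge1$,

$$
(1-\gamma)^T\le\frac{F(h)}{g(h)z(h)\prod_{s=t+1}^{T-1}\bar z_s}\le(1+\gamma)^T ,
$$

where $\bar z_s$ is the mean label at depth $s$ below $h$. At the root we average over the two halves. Together with (14), this yields, at every prefix,

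$$
0.999\le\frac{F(h)}{g(h)z(h)\bar z^{\,T-1-|h|}}\le1.7 .
$$

Since $1/k\le z(h)\le1$, regular instances satisfy $F\le U\le\kappa F$.

The same estimates control the target probability that the first token is in the left half. It is at most $\frac12+10^{-3}$ on instances regular for $\mathbb P_0$, and at least $\frac59-10^{-3}$ on instances regular for $\mathbb P_\delta$.

**Step 3: Compare the transcripts.** By accuracy, the decoder's probabilities of returning a left first token under the two laws differ by at least

$$
\tfrac1{18}-2\big(10^{-2}+10^{-3}+10^{-4}\big)>\tfrac1{40}.
$$

The transcript consists of the decoder's randomness and the labels that it observes. By Pinsker's inequality, the KL divergence from its law under $\mathbb P_0$ to its law under $\mathbb P_\delta$ is at least $1/800$.

Each new query reveals one independent label. At depth $t$, it contributes at most

$$
\mathrm{kl}(\alpha\|\alpha_t)\le\frac{(\alpha_t-\alpha)^2}{\alpha_t(1-\alpha_t)}\le3\alpha\delta_t^2
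$$

to the divergence. Let $n_t>0$ be the expectation of $N_t$ under $\mathbb P_0$. The chain rule gives $1/800\le3\alpha\sum_tn_t\delta_t^2$. Choosing $\delta_t$ proportional to $1/n_t$ yields

$$
\sum_{t=1}^{T-1}\frac1{n_t}\le2400\,\alpha\le\frac{7200}\kappa .
$$

The distribution in the theorem is $\mathbb P_0$ conditioned on regularity. Since $N_t\le n^T$ always and $N_t\ge1$ on regular instances, expectations under this distribution satisfy $n_t\le\mathbb EN_t+10^{-4}\le2\,\mathbb EN_t$. The theorem follows with $C'=14400$. ∎

## B Extensions and limits

### B.1 Queries at arbitrary prefixes

The conventions of Section 2 have little effect on the optimal cost.

**Proposition 2 (Random access).** *Allow a decoder to query any prefix at unit cost and to return any response. Suppose that $D_f(\nu\|p)\le\varepsilon$ for all compositions of $m$ policies on $\mathcal V^T$ with $Z>0$. Then on every such instance,*

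$$
\mathbb EN\ge\Big(1-\frac1{|\mathcal V|}\Big)c_f(\varepsilon)\,Q-\frac1{|\mathcal V|}.
$$

*Proof.* Let $\mathcal S$ consist of the queried prefixes and the returned response. Given $\mathcal S$, let $\vartheta_h$ be the probability that a uniformly random path from $h$ to a response meets $\mathcal S$, endpoints included.

Choose $t$, $x$, $\lambda$, and the random set $A$ as in Appendix A.3, and put $s=1-e^{-\lambda}$. From each $h\in A$, draw an independent uniform path to a response. Change the records along this path so that all policies follow it with probability $1$. In the new instance, the responses other than the chosen endpoints have total target probability $\operatorname{miss}(A)$.

If no chosen path meets $\mathcal S$, the decoder behaves identically on the new instance and returns one of those other responses. Averaging as in (11) gives

$$
\mathbb E\prod_{|h|=t}(1-s\vartheta_h)\le\phi\Big(\frac1{1+x}\Big).
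$$

For $\vartheta\in[0,1]$ we have $1-s\vartheta\ge e^{-\lambda\vartheta}$. Jensen's inequality and the supremum over $x$ then give $\mathbb E\sum_{|h|=t}\vartheta_h\ge c_f(\varepsilon)Q_t$.

By a union bound, $\vartheta_h\le\sum_{u\in\mathcal S,\,u\succeq h}|\mathcal V|^{|h|-|u|}$. Sum this over all prefixes $h$. Each queried prefix contributes at most $|\mathcal V|/(|\mathcal V|-1)$, and the returned response contributes at most $1/(|\mathcal V|-1)$. Thus $c_f(\varepsilon)Q\le(|\mathcal V|\,\mathbb EN+1)/(|\mathcal V|-1)$. ∎

### B.2 Failure of instance optimality for inconsistent bounds

Theorem 1 has no constant-factor analogue on the family of all admissible instances.

**Proposition 3 (Linear gap).** *For every $T\ge2$ there is a vocabulary with the following property. For every decoder $D$ that is exact on all admissible two-policy compositions, there are an instance $I_0$ and another such decoder $D_0$ for which the expected cost of $D$ on $I_0$ is $\Omega(T)$ times that of $D_0$.*

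*Proof.* Apply Theorem 4 with $\kappa=6$. By the Cauchy–Schwarz inequality, $D$ has expected cost $\Omega(T^2)$ on some instance $I_0$ with $F_0\le U_0\le6F_0$.

The decoder $D_0$ contains a description of $I_0$. It draws six independent responses from the target $p_0$ of $I_0$ and queries their prefixes. If all records agree with $I_0$, it returns the first response. Otherwise it queries every prefix. Its cost on $I_0$ is at most $6T$.

Consider any admissible instance, with target $p$ and normalizer $Z$. Let $A$ be the set of minimal prefixes whose records differ from $I_0$, and put $s=F_0(A)/Z_0$. If the root belongs to $A$, there is no early return. Otherwise $U=U_0$ on $A$, so

$$
Z\le Z_0(1-s)+U_0(A)\le Z_0(1+5s).
$$

A response $y$ can be returned early only if it has no prefix in $A$. In that case $g(y)=g_0(y)$, and the probability of returning it early is

$$
p_0(y)(1-s)^5\le\frac{g(y)}{Z_0(1+5s)}\le p(y).
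$$

The difference between $p$ and the early-return probabilities is therefore nonnegative. After querying every prefix, $D_0$ samples from this difference, normalized. Its output then has law $p$. ∎
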